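\documentclass[a4paper,12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{condR}{\it Condition R}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ebar}{\bar\varepsilon}
\newcommand{\Tbar}{\bar T}
\newcommand{\ts}{{\theta^\star}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{On the transfer of uniform posterior convergence rates\\ from independent to dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Posterior convergence rates for dependent data are usually derived from mixing assumptions or from entropy bounds in a supremum metric. We show that they can be deduced from rates for independent data. Consider a conditional density model in which a R\'enyi divergence of order above one is bounded by a multiple of the squared Hellinger distance, and a prior that depends on neither the design nor the sample size. If the posterior has rate $\eps_n\ge n^{-1/2}$, uniformly over the model and over all fixed designs, then it has rate $(n^{-1}\sum_{m\le n}\eps_m^2)^{1/2}$ under every well-specified Markov process and adaptive design. The loss is the Hellinger distance averaged over the observed covariates or states. For polynomial rates slower than $n^{-1/2}$ only a constant is lost, and uniform posterior convergence, uniform Ces\`aro convergence of predictive densities and uniform prior thickness are equivalent. For general estimators the transfer is false. Under the same divergence condition, a prior that is consistent at every parameter and for every fixed design exists if and only if the model is separable in the max-Hellinger metric, and a uniformly consistent prior exists if and only if the model is totally bounded in that metric.
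\end{abstract}

\section{Introduction}
\label{S:intro}

A prior for an infinite-dimensional parameter is commonly judged by how fast its posterior concentrates near the parameter that generated the data. For iid observations, the consistency theory of \citet{schwartz} was developed into a theory of rates by \citet{ggv}, \citet{sw} and \citet{wlp}. Non-identically distributed or dependent observations are treated by \citet{gt}, \citet{gv} and \citet{shalizi}, among others. The sufficient conditions in this literature have a local part, which asks for prior mass near the truth, and a global part, which limits the size of the model. Dependence makes both parts harder to check.

\citet{mh} proposed to handle these sampling schemes by one argument, built on predictive densities. Their rates for predictive densities need only local thickness of the prior, and no mixing. Their posterior theorems for non-iid data also need an entropy bound in a max-Hellinger metric, which is the largest Hellinger distance over the design points or, for a Markov process, over all states. This raises three questions. Do the independent and dependent cases merely share a proof, or does one imply the other? Can predictive densities converge faster than the posterior? Is the max-Hellinger metric an artifact of the method?

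We answer these questions for priors that do not depend on the design or the sample size, and for the Hellinger distance averaged over the covariates or states actually observed. The model must satisfy a divergence condition, Condition~R below, which covers bounded likelihood ratios and Gaussian regression with bounded means. Theorem~\ref{thm:main} says that a posterior rate which holds uniformly over the model and over all fixed designs carries over to arbitrary dependence, with the squared rate replaced by its Ces\`aro mean. The same is true if one starts from all iid designs. It does not matter how the original rate was proved, and no stationarity, mixing or entropy condition is added. The link is prior thickness at every parameter and design, which turns out to be both necessary and sufficient, up to the Ces\`aro mean. It is also equivalent to a uniform rate for predictive densities. Theorem~\ref{thm:max} shows that the max-Hellinger metric decides exactly whether a consistent prior exists, although its entropy can be exponentially larger than the quantity that governs the rate. Counterexamples show that the transfer fails for general estimators, and that Condition~R, uniformity over the model and the Ces\`aro mean cannot be removed.

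Section~\ref{S:prelim} sets up the notation and proves the basic inequalities. Sections~\ref{S:pred} and~\ref{S:post} treat predictive densities and the posterior, and the latter includes a comparison with earlier work. Section~\ref{S:miss} allows mis-specification and sieves. Section~\ref{S:max} concerns the max-Hellinger metric, Section~\ref{S:counter} gives the counterexamples, and Section~\ref{S:discuss} concludes.

\section{Bayesian conditional density models}
\label{S:prelim}

\subsection{Notation and definitions}

Let $\XX$, $\YY$ and $\Theta$ be standard Borel spaces, and let $\mu$ be a $\sigma$-finite measure on $\YY$. The model is a jointly measurable function $f_\theta(y\mid x)$ which is a $\mu$-density in $y$ for each $\theta\in\Theta$ and $x\in\XX$.

By a \emph{process} we mean a filtration $(\Y_i)_{i\ge0}$ and observations $(X_i,Y_i)_{i\ge1}$ such that $X_i$ is $\Y_{i-1}$-measurable, $Y_i$ is $\Y_i$-measurable, and $Y_i$ has a conditional density $f_i^\star$ given $\Y_{i-1}$. Any randomness used to produce $X_i$ is included in $\Y_{i-1}$. The process is \emph{well-specified at} $\ts$ if $f_i^\star=f_\ts(\cdot\mid X_i)$ for all $i$. Nothing is assumed about how the $X_i$ arise. Under a \emph{fixed design} they are constants $x_i$, so well-specified data are independent but not identically distributed. Under an \emph{iid design} each $X_i$ is drawn from a law $Q$, independently of the earlier observations. For a Markov process, $X_i=Y_{i-1}$. More generally, $X_i$ may be the entire past, or a treatment selected in view of earlier responses.

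For a prior $\Pi$ on $\Theta$, the posterior is
\[
\Pi_n(A)=\frac1{I_n}\int_A R_n(\theta)\,\Pi(d\theta),\qquad
R_n(\theta)=\prod_{i=1}^n\frac{f_\theta(Y_i\mid X_i)}{f_i^\star(Y_i)},\qquad I_n=\int R_n\,d\Pi .
\]
This is the usual posterior whenever the rule that generates $X_i$ from the observed past does not involve $\theta$. For a Markov process it uses the likelihood conditional on the initial state.

Write $H(f,g)^2=\int(f^{1/2}-g^{1/2})^2\,d\mu$ and $h=H^2/2\in[0,1]$, and let $K$ be the Kullback--Leibler divergence. Let $H_x(\theta,\theta')$ and $h_x(\theta,\theta')$ be the values of $H$ and $h$ at the pair $f_\theta(\cdot\mid x)$, $f_{\theta'}(\cdot\mid x)$. We use the pseudometrics given by
\[
H_n^2=\frac1n\sum_{i=1}^nH_{X_i}^2,\qquad H_Q^2=\int H_x^2\,Q(dx),\qquad H_\infty=\sup_{x\in\XX}H_x .
\]
The first is the mean-Hellinger distance at the design in hand, and the last is the max-Hellinger distance. It is convenient to set
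\[
D_n(\theta,\theta')=\sum_{i=1}^nh_{X_i}(\theta,\theta')=\frac n2H_n(\theta,\theta')^2,\qquad
D_n^\star(\theta)=\sum_{i=1}^nh\bigl(f_i^\star,f_\theta(\cdot\mid X_i)\bigr).
\]
For a well-specified process, $D_n^\star(\theta)=D_n(\ts,\theta)$. Our one assumption on the model is the following (``R'' for R\'enyi).

\begin{condR}
The densities $f_\theta(y\mid x)$ are positive, and there are constants $\delta\in(0,1]$ and $B\ge2$ such that
\begin{equation}
\label{eq:R}
\int f^{1+\delta}g^{-\delta}\,d\mu\le e^{Bh(f,g)}
\end{equation}
whenever $f=f_\theta(\cdot\mid x)$ and $g=f_{\theta'}(\cdot\mid x)$ for some $\theta,\theta'\in\Theta$ and $x\in\XX$.
\end{condR}

If $f/g\le b$, then $\int f^2/g\,d\mu\le1+2(1+b^{1/2})^2h(f,g)$, so uniformly bounded likelihood ratios suffice. For unit-variance normal densities whose means differ by $\Delta$, we have $\int f^2/g\,d\mu=e^{\Delta^2}$ and $h=1-e^{-\Delta^2/8}$. Hence Gaussian regression and autoregression with uniformly bounded means are covered. Note that \eqref{eq:R} compares densities at the same state only, so it does not force a Markov process to mix.

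A process is called \emph{admissible} if \eqref{eq:R} also holds with $f=f_i^\star$ and $g=f_\theta(\cdot\mid X_i)$, for all $i$ and $\theta$. Well-specified processes are admissible. Condition~R is in force throughout, except in Proposition~\ref{prop:noR}. The letters $C$ and $c$ denote positive constants that depend only on $(B,\delta)$ and may change from line to line.

\subsection{Prior support conditions}

We measure prior mass near a point by a Laplace transform, as in \citet{ho} and \citet{zhang}.

\begin{defn}
The \emph{thickness exponent} of a probability measure $\Lambda$ at $\theta$, for a given design of size $n$, is
\[
T_n^\Lambda(\theta)=-\log\int e^{-D_n(\theta,\theta')}\,\Lambda(d\theta').
\]
For the prior $\Pi$ we also write
\[
T_n^\star=-\log\int e^{-D_n^\star}\,d\Pi,\qquad
\Tbar_n(\theta)=\sup_{(x_1,\ldots,x_n)\in\XX^n}T_n^\Pi(\theta),\qquad
\tau_n=\sup_{\theta\in\Theta}\Tbar_n(\theta).
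\]
\end{defn}

Small values mean a thick prior. The quantities $\Tbar_n(\theta)$ and $\tau_n$ involve fixed designs only. By Jensen's inequality, every probability measure $\rho$ on $\Theta$ satisfies
\begin{equation}
\label{eq:var}
T_n^\Pi(\theta)\le\int D_n(\theta,\theta')\,\rho(d\theta')+K(\rho,\Pi).
\end{equation}
In particular, $T_n^\Pi(\theta)\le n\eps^2/2-\log\Pi\{H_n(\theta,\cdot)\le\eps\}$. The next lemma goes in the other direction.

\begin{lem}
\label{lem:ball}
If $\Tbar_n(\theta)\le t$, then, for every probability measure $Q$ on $\XX$,
\[
\int e^{-nH_Q(\theta,\theta')^2/4}\,\Pi(d\theta')\ge e^{-t}
\quad\text{and}\quad
\Pi\{H_Q(\theta,\cdot)^2\le4(t+1)/n\}\ge e^{-t-1}.
\]
\end{lem}

\begin{proof}
Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\int e^{-h_x}\,Q(dx)\le e^{-H_Q^2/4}$. Average the inequality $\int e^{-D_n(\theta,\cdot)}\,d\Pi\ge e^{-t}$ over designs drawn from $Q^n$ to get the first claim. The integral in that claim is at most the mass of the stated ball plus $e^{-t-1}$, and $e^{-t}-e^{-t-1}\ge e^{-t-1}$.
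\end{proof}

\subsection{Three supermartingales}

A covering of $\Theta$ by $H_n$-balls depends on the data when the design does, so the usual union bound over balls is not available. We replace the covering by a fixed probability measure $\Lambda$, which may be the prior itself. Put $s=\delta/(1+\delta)\le1/2$ and
\begin{gather*}
U_n=\int R_n^{1/2}e^{D_n^\star}\,d\Lambda,\qquad
V_n=\int R_n^{-\delta}e^{-BD_n^\star}\,d\Pi,\\
W_n=\iint R_n(\theta)R_n(\theta')^{-s}e^{-BD_n(\theta,\theta')}\,\Lambda(d\theta')\,\Pi(d\theta).
\end{gather*}

\begin{lem}
\label{lem:mart}
For an admissible process, $U_n$, $V_n$ and $W_n$ are nonnegative supermartingales starting from $1$. Moreover, with thickness exponents evaluated at the observed design,
\begin{gather}
I_n\ge e^{-BT_n^\star/\delta}\,V_n^{-1/\delta},\label{eq:den}\\
\int R_n(\theta)\exp\{sD_n^\star(\theta)-(B+1)T_n^\Lambda(\theta)\}\,\Pi(d\theta)\le W_nU_n^{2s}.\label{eq:num}
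\end{gather}
\end{lem}

\begin{proof}
By Fubini's theorem it is enough to check the supermartingale property for the integrands. Condition on $\Y_{i-1}$, and abbreviate $f=f_\theta(\cdot\mid X_i)$ and $g=f_{\theta'}(\cdot\mid X_i)$. For $U_n$, use $\int(ff_i^\star)^{1/2}\,d\mu=1-h(f_i^\star,f)\le e^{-h(f_i^\star,f)}$. For $V_n$, use admissibility. For $W_n$, H\"older's inequality with exponents $1+\delta$ and $1/s$ gives
\[
\int fg^{-s}(f_i^\star)^s\,d\mu\le\Bigl(\int f^{1+\delta}g^{-\delta}\,d\mu\Bigr)^{1/(1+\delta)}\le e^{Bh(f,g)}.
\]

The two displayed bounds hold path by path. We use H\"older's inequality in the form $\int F^aG^b\le(\int F)^a(\int G)^b$, valid for a probability measure when $a,b\ge0$ and $a+b\le1$. First,
\[
e^{-T_n^\star}=\int R_n^{\delta/B}\bigl(R_n^{-\delta}e^{-BD_n^\star}\bigr)^{1/B}\,d\Pi\le I_n^{\delta/B}V_n^{1/B},
\]
which is \eqref{eq:den}. Next, let $u(\theta')$ and $w(\theta,\theta')$ be the integrands of $U_n$ and $W_n$. The triangle inequality gives $D_n^\star(\theta)\le2D_n^\star(\theta')+2D_n(\theta,\theta')$, so
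\[
w(\theta,\theta')u(\theta')^{2s}=R_n(\theta)e^{2sD_n^\star(\theta')-BD_n(\theta,\theta')}
\ge R_n(\theta)e^{sD_n^\star(\theta)}e^{-(B+1)D_n(\theta,\theta')}.
\]
Raise this to the power $1/(B+1)$, integrate over $\theta'$ with respect to $\Lambda$, apply H\"older's inequality, and raise the result to the power $B+1$. This gives
\[
R_n(\theta)e^{sD_n^\star(\theta)-(B+1)T_n^\Lambda(\theta)}\le U_n^{2s}\int w(\theta,\theta')\,\Lambda(d\theta').
\]
Integrating over $\theta$ proves \eqref{eq:num}.
\end{proof}

\begin{lem}
\label{lem:post}
For an admissible process and $u>0$, with probability at least $1-3e^{-u}$ we have, for all $n$,
\[
\log\int\exp\{sD_n^\star(\theta)-(B+1)T_n^\Lambda(\theta)\}\,\Pi_n(d\theta)\le(BT_n^\star+3u)/\delta .
\]
\end{lem}

\begin{proof}
By Ville's inequality, each of the three supermartingales stays below $e^u$ for all $n$ with probability at least $1-e^{-u}$. On the intersection of these events, divide \eqref{eq:num} by \eqref{eq:den} and use $1+2s+1/\delta\le3/\delta$.
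\end{proof}

Thus, for any prior and any kind of dependence, a posterior draw can be far from the truth only if the prior is thin at the truth or at the draw. Taking $\Lambda=\Pi$ and applying Markov's inequality under $\Pi_n$, we find that every process well-specified at $\ts$ satisfies
\begin{equation}
\label{eq:tail}
\E\,\Pi_n\{nH_n(\ts,\cdot)^2>C(\tau_n+u)\}\le4e^{-u},\qquad u>0.
\end{equation}

\section{Convergence rates for predictive densities}
\label{S:pred}

The predictive density of $Y_i$ is $\hat f_{i-1}=\int f_\theta(\cdot\mid X_i)\,\Pi_{i-1}(d\theta)$. Our first proposition is a version of the bound of \citet{barron} on which \citet{mh} build. Here the thickness exponent is evaluated at the random design.

\begin{prop}
\label{prop:pred}
For an admissible process, $\sum_{i=1}^n\E\,K(f_i^\star,\hat f_{i-1})\le(B/\delta)\,\E\,T_n^\star$. For a well-specified process the right-hand side is at most $B\tau_n/\delta$.
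\end{prop}

\begin{proof}
By \eqref{eq:R}, Jensen's inequality and convexity, each $K(f_i^\star,\hat f_{i-1})$ is at most $B/\delta$. Since $I_n=\prod_{i\le n}\hat f_{i-1}(Y_i)/f_i^\star(Y_i)$, the sum equals $\E(-\log I_n)$. Apply \eqref{eq:den} and $\E\log V_n\le\log\E V_n\le0$.
\end{proof}

When the predictive bound holds throughout the model, it can be reversed. The first half of the proof is the familiar comparison of redundancy with metric entropy; see \citet{ho} and \citet{yb}.

\begin{prop}
\label{prop:predconv}
Fix a design of size $n$ and a number $t\ge1$. If $\sum_{i=1}^n\E\,K(f_i^\star,\hat f_{i-1})\le t$ under every $\ts\in\Theta$, then $T_n^\Pi(\theta)\le Ct$ for every $\theta\in\Theta$.
\end{prop}

\begin{proof}
Let $P_\theta$ be the law of $(Y_1,\ldots,Y_n)$, with density $p_\theta$, and let $\bar P=\int P_\theta\,\Pi(d\theta)$. The hypothesis says that $K(P_\theta,\bar P)\le t$ for all $\theta$. Suppose there are $N=\lceil e^{4t}\rceil$ points with $D_n(\theta_j,\theta_k)>6t$ for $j\ne k$. The sets $A_j=\{p_{\theta_j}>p_{\theta_k}\text{ for all }k\ne j\}$ are disjoint, and
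\[
P_{\theta_j}(A_j^c)\le\sum_{k\ne j}\int(p_{\theta_j}p_{\theta_k})^{1/2}\,d\mu^n\le(N-1)e^{-6t}\le1/2 .
\]
Some $j$ has $\bar P(A_j)\le1/N$. For this $j$, the data processing inequality gives $K(P_{\theta_j},\bar P)\ge\frac12\log N-\log2>t$, a contradiction. So a maximal separated set has at most $e^{4t}$ points, and the uniform distribution $\Lambda$ on it satisfies $T_n^\Lambda\le10t$ on $\Theta$.

Now fix $\ts$. As $\E(\log I_n)^+\le\E I_n\le1$, we have $\E(\log I_n)^-\le2t$, so $I_n\ge e^{-4t}$ with probability at least $1/2$. Each of the bounds
\[
U_n\le8,\qquad W_n\le8,\qquad\int R_ne^{-D_n^\star}\,d\Pi\le8e^{-T_n^\Pi(\ts)}
\]
fails with probability at most $1/8$. Hence all four hold together with positive probability. In that case H\"older's inequality and \eqref{eq:num} give
\[
e^{-4t(1+s)}\le I_n^{1+s}\le\Bigl(\int R_ne^{sD_n^\star}\,d\Pi\Bigr)\Bigl(\int R_ne^{-D_n^\star}\,d\Pi\Bigr)^s
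\le8^3e^{10(B+1)t}e^{-sT_n^\Pi(\ts)}.
\]
The two ends are deterministic, and the claim follows.
\end{proof}

\section{Convergence rates for the posterior}
\label{S:post}

\subsection{Existing results and the main theorem}

For a single fixed design, \citet{gv} obtain rates from prior mass and $H_n$-entropy. Thickness at every parameter bounds that entropy by a volume argument, so its sufficiency for independent data is standard. For Markov chains the same authors assume mixing and a two-sided envelope for the transition densities, while \citet{mh} assume an $H_\infty$-entropy bound. Entropy conditions can be avoided by raising the likelihood to a power below one \citep{wh,zhang,bpy}, but the result is no longer the posterior. \citet{birge} and \citet{sart} use the random loss $H_n$ to study non-Bayesian procedures for Markov chains without mixing assumptions.

In general, a bound on $H_n$-entropy for all fixed designs does not control dependent data. \citet{rst} show that uniform martingale laws of large numbers are governed by sequential covering numbers, which can be much larger. \citet[Sec.~6]{rbgk} also show that data-dependent stopping can badly bias a Bayes estimator in high dimensions. One might therefore expect posterior rates under dependence to need an extra assumption. For uniform rates they do not.

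\begin{thm}
\label{thm:main}
Assume Condition~R, and let $\Pi$ be a prior that depends on neither the design nor $n$. Let $(\eps_n)$ be nonincreasing with $n\eps_n^2\ge1$, and put $\ebar_n^{\,2}=n^{-1}\sum_{m=1}^n\eps_m^2$. Suppose that one of the following statements holds for all $n\ge1$ and all $\ts\in\Theta$, with data well-specified at $\ts$.
\begin{itemize}
\item[(a)] For every iid design $Q$, \ $\E\,\Pi_n\{H_Q(\ts,\cdot)>\eps_n\}\le1/2$.
\item[(b)] For every fixed design, \ $\E\,\Pi_n\{H_n(\ts,\cdot)>\eps_n\}\le1/2$.
\item[(c)] For every fixed design, \ $n^{-1}\sum_{i=1}^n\E\,K(f_i^\star,\hat f_{i-1})\le\eps_n^2$.
\item[(d)] For every fixed design, \ $\Pi\{H_n(\ts,\cdot)\le\eps_n\}\ge e^{-n\eps_n^2}$.
\end{itemize}
Then $\tau_n\le Cn\ebar_n^{\,2}$, and all four statements hold with $C\ebar_n$ in place of $\eps_n$. Moreover, for every $\ts\in\Theta$, every process well-specified at $\ts$, every $n$ and every $M\ge C$,
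\begin{equation}
\label{eq:main}
\E\,\Pi_n\{H_n(\ts,\cdot)>M\ebar_n\}\le4\exp(-cM^2n\ebar_n^{\,2}).
\end{equation}
\end{thm}

If $\eps_n$ is of order $n^{-\alpha}(\log n)^\beta$ with $0<\alpha<1/2$, then $\ebar_n$ has the same order. Fixed designs are processes, so in this case (a)--(d) and \eqref{eq:main} are equivalent up to constants. For $\eps_n\asymp n^{-1/2}$ the Ces\`aro mean costs a factor $(\log n)^{1/2}$, and Proposition~\ref{prop:log} shows that this cost can occur. If (a) or (b) is known only for large $n$, one can set $\eps_n=2^{1/2}$ for the remaining $n$. Finally, $n\ebar_n^{\,2}\ge\log n$, so for large $M$ the posterior probability in \eqref{eq:main} tends to zero almost surely.

There is a related circle of results for noiseless binary classification. Thickness under all covariate distributions corresponds there to the probabilistic representations of \citet{bns}, which characterize pure differentially private learning. \citet{fx} prove that their size bounds the online mistake bound. \citet{lm} and \citet{mss} relate such conditions to PAC-Bayes bounds with a distribution-free prior. Those results concern the existence of learning rules. Theorem~\ref{thm:main} starts from the convergence of a given posterior and draws a conclusion about that same posterior.

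\subsection{A preliminary result}

The main step is to recover prior mass from posterior convergence. Convergence at one sample size only compares the prior masses of small and large neighborhoods, as in the lower bound argument of \citet{castillo}. We turn these comparisons into an absolute bound by deleting design points one at a time.

Fix $\ts$ and put $\lambda=1+B/\delta$. For a fixed design $x=(x_1,\ldots,x_m)$, define
\[
Z_x(a)=\int e^{-aD_m(\ts,\theta)}\,\Pi(d\theta),\qquad g(x)=\log\frac{Z_x(\lambda-1)}{Z_x(\lambda)}\in[0,m].
\]

\begin{lem}
\label{lem:nec}
\textup{(i)} If $\E\,\Pi_m\{H_m(\ts,\cdot)>\eps\}\le1/2$ under $\ts$ and the design $x$, then $g(x)\le\lambda m\eps^2/2+C$.

\textup{(ii)} For every $n$, \ $\Tbar_n(\ts)\le e^\lambda\sum_{m=1}^nm^{-1}\sup_{x\in\XX^m}g(x)$.
\end{lem}

\begin{proof}
Write $D=D_m(\ts,\cdot)$, and let $G_a$ be the probability measure with density $e^{-aD}/Z_x(a)$ relative to $\Pi$. It is not random.

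(i) Let $A=\{D\le m\eps^2/2\}$. Since $\E\,\Pi_m(A)\ge1/2$, we have $\Pi(A)>0$ and $\prob\{\Pi_m(A)\ge1/4\}\ge1/3$. By Markov's inequality, $\int_AR_m\,d\Pi\le8\Pi(A)$ with probability at least $7/8$. By convexity of $z\mapsto z^{-\delta}$ and \eqref{eq:R},
\[
\E\Bigl\{\frac{I_m}{Z_x(\lambda-1)}\Bigr\}^{-\delta}
=\E\Bigl\{\int R_me^{BD/\delta}\,dG_{\lambda-1}\Bigr\}^{-\delta}
\le\int\E(R_m^{-\delta})e^{-BD}\,dG_{\lambda-1}\le1 .
\]
So $I_m\ge8^{-1/\delta}Z_x(\lambda-1)$ with probability at least $7/8$. The three events intersect, because $1/3>1/8+1/8$. Therefore $Z_x(\lambda-1)\le32\cdot8^{1/\delta}\,\Pi(A)$. Combine this with $Z_x(\lambda)\ge e^{-\lambda m\eps^2/2}\Pi(A)$.

(ii) By Jensen's inequality,
\[
\sum_{i=1}^m\int h_{x_i}(\ts,\cdot)\,dG_\lambda=\int D\,dG_\lambda\le\log\int e^D\,dG_\lambda=g(x).
\]
Choose $i$ whose term is at most $g(x)/m$, and let $x'$ be the design with $x_i$ deleted. Since $e^{\lambda z}\le1+e^\lambda z$ on $[0,1]$,
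\[
\log\frac{Z_{x'}(\lambda)}{Z_x(\lambda)}=\log\int e^{\lambda h_{x_i}(\ts,\cdot)}\,dG_\lambda\le\frac{e^\lambda g(x)}m .
\]
Start from any design of size $n$ and repeat this step until the design is empty, when $Z=1$. This bounds $-\log Z_x(\lambda)$ by the stated sum. As $\lambda\ge1$, we have $T_n^\Pi(\ts)\le-\log Z_x(\lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

An iid design $Q$ can be viewed as a model whose design space has one point. The observation is the pair $(X,Y)$, its density relative to $Q\times\mu$ is $f_\theta(y\mid x)$, the Hellinger distance is $H_Q$, and the posterior is unchanged. Call this the $Q$-model. It satisfies Condition~R with $e^B$ in place of $B$, because
\[
\int e^{Bh_x}\,Q(dx)\le1+e^B\int h_x\,Q(dx)\le\exp(e^BH_Q^2/2).
\]
Its thickness exponent at $\theta$ is $-\log\int e^{-nH_Q(\theta,\cdot)^2/2}\,d\Pi$.

We first show that each hypothesis gives $\tau_n\le Cn\ebar_n^{\,2}$. Under (b), Lemma~\ref{lem:nec} and $m\eps_m^2\ge1$ give $\Tbar_n(\ts)\le C\sum_{m\le n}\eps_m^2$ for every $\ts$. Under (a), the same argument in the $Q$-model gives
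\[
-\log\int e^{-nH_Q(\ts,\cdot)^2/2}\,d\Pi\le C\sum_{m\le n}\eps_m^2
\]
for every $Q$. If $Q$ is the empirical distribution of a design of size $n$, the left-hand side is $T_n^\Pi(\ts)$ for that design. Under (c), Proposition~\ref{prop:predconv} gives $\tau_n\le Cn\eps_n^2$. Under (d), inequality \eqref{eq:var} gives $\tau_n\le3n\eps_n^2/2$. In the last two cases we finish with $\eps_n\le\ebar_n$.

Now suppose $\tau_n\le Cn\ebar_n^{\,2}$. Then \eqref{eq:main} follows from \eqref{eq:tail} with $u=cM^2n\ebar_n^{\,2}$, for $c$ small and $M$ large. Since $n\ebar_n^{\,2}\ge1$, it implies (b) with $C\ebar_n$. Proposition~\ref{prop:pred} gives (c). Lemma~\ref{lem:ball}, with $Q$ the empirical distribution of the design, gives (d). Finally, by Lemma~\ref{lem:ball} and Jensen's inequality, the thickness exponent in any $Q$-model is at most $2\tau_n$ at every parameter. So \eqref{eq:tail}, applied in the $Q$-model, gives (a). \qed

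\section{Extension to mis-specified models and sieves}
\label{S:miss}

\subsection{Setup and notation}

Lemma~\ref{lem:post} does not require the true conditional densities to belong to the model. For an admissible process, define the loss $H_n^\star$ by
\[
H_n^\star(\theta)^2=\frac1n\sum_{i=1}^nH\bigl(f_i^\star,f_\theta(\cdot\mid X_i)\bigr)^2=\frac2nD_n^\star(\theta).
\]
The densities $f_i^\star$ may depend on the whole past, so the dependence structure of the model can be wrong as well. We also wish to cover priors, such as hierarchical ones, whose support is too large for a useful uniform rate. For these, thickness is needed only on a sieve, and it can be supplied by a measure other than the prior.

\subsection{Convergence rate results}

\begin{thm}
\label{thm:miss}
Assume Condition~R and consider an admissible process.
\begin{itemize}
\item[(a)] Suppose $\Pi$ satisfies the hypotheses of Theorem~\ref{thm:main}. For $u>0$, with probability at least $1-3e^{-u}$ we have, for all $n$,
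\[
\Pi_n\Bigl\{\theta:H_n^\star(\theta)^2>C\Bigl(\inf_{\theta'\in\Theta}H_n^\star(\theta')^2+\ebar_n^{\,2}+\frac un\Bigr)\Bigr\}\le e^{-u}.
\]
\item[(b)] Let $\Pi$ be any prior, and let $\eta_n>0$ satisfy $n\eta_n^2\to\infty$ and $T_n^\star=O_P(n\eta_n^2)$. Suppose that for each $r>0$ there are measurable sets $\Theta_n$ and probability measures $\Lambda_n$ such that $\Pi(\Theta_n^c)\le e^{-rn\eta_n^2}$ for large $n$, and $T_n^{\Lambda_n}(\theta)=O(n\eta_n^2)$ uniformly over $\theta\in\Theta_n$ and over fixed designs. Then $\Pi_n\{H_n^\star>M_n\eta_n\}\to0$ in probability whenever $M_n\to\infty$.
\end{itemize}
\end{thm}

\begin{proof}
(a) For any $\theta'$ we have $D_n^\star\le2D_n^\star(\theta')+2D_n(\theta',\cdot)$. Jensen's inequality therefore gives $T_n^\star\le2D_n^\star(\theta')+2\tau_n$. This holds on every path and for every $\theta'$, so we may take the infimum. Now use Lemma~\ref{lem:post} with $\Lambda=\Pi$, Markov's inequality under $\Pi_n$, and $\tau_n\le Cn\ebar_n^{\,2}$.

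(b) Given $\gamma>0$, choose $a$ with $\prob(T_n^\star>an\eta_n^2)\le\gamma$ for large $n$, and take $r=(Ba+1)/\delta+1$. By \eqref{eq:den}, $I_n\ge e^{-(r-1)n\eta_n^2}$ outside an event of probability at most $\gamma+o(1)$. Also $\E\int_{\Theta_n^c}R_n\,d\Pi\le e^{-rn\eta_n^2}$. Hence $\limsup\E\,\Pi_n(\Theta_n^c)\le\gamma$. Lemma~\ref{lem:post}, with $\Lambda=\Lambda_n$ and $u=n\eta_n^2$, shows that $\int_{\Theta_n}e^{sD_n^\star}\,d\Pi_n\le e^{a'n\eta_n^2}$ for a constant $a'$, outside an event of probability at most $\gamma+o(1)$. By Markov's inequality, $\limsup\E\,\Pi_n\{H_n^\star>M_n\eta_n\}\le2\gamma$.
\end{proof}

Suppose the process is well-specified and the $X_i$ have a common law $Q$, as for a stationary Markov process. Taking expectations in \eqref{eq:var} gives $\E\,T_n^\star\le n\eta_n^2/2-\log\Pi\{H_Q(\ts,\cdot)\le\eta_n\}$, so the first condition in (b) needs no mixing. The condition on $\Lambda_n$ holds if $\Theta_n$ has an $H_\infty$-net of radius $\eta_n$ and log-cardinality $O(n\eta_n^2)$, as assumed by \citet{mh}: take the uniform distribution on the net. Alternatively, one may take $\Lambda_n=\Pi$ and use Lemma~\ref{lem:nec} to deduce the condition from fixed-design posterior rates at the points of $\Theta_n$.

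\section{Necessity of max-Hellinger conditions}
\label{S:max}

\subsection{Existence of consistent priors}

\citet{hrs} ask whether there is a generic construction of priors whose posteriors attain minimax rates. When one prior has to serve all designs, there is an obstruction even to consistency, and we can identify it exactly.

Call a prior on $\Theta$ \emph{everywhere consistent} if $\E\,\Pi_n\{H_n(\ts,\cdot)>\eps\}\to0$ for every $\eps>0$, every $\ts\in\Theta$ and every fixed design sequence $x_1,x_2,\ldots$. Call it \emph{uniformly consistent} if, for each $\eps$, the convergence is uniform in $\ts$ and the design. Let $N(\eps,A,H_\infty)$ be the least number of closed $H_\infty$-balls of radius $\eps$ that cover $A$.

\begin{thm}
\label{thm:max}
Assume Condition~R.
\begin{itemize}
\item[(a)] For every prior and every $n$, \ $\log N\bigl(672\{(\tau_n+1)/n\}^{1/2},\Theta,H_\infty\bigr)\le5ne^{2\tau_n+2}$.
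\item[(b)] A uniformly consistent prior exists if and only if $\Theta$ is totally bounded for $H_\infty$.
\item[(c)] An everywhere consistent prior exists if and only if $\Theta$ is separable for $H_\infty$.
\end{itemize}
When a prior as in (b) or (c) exists, it can be chosen so that the same kind of consistency holds over all well-specified processes.
\end{thm}

We illustrate the theorem with three regression models having $\nm(0,1)$ errors. First, let $\Theta$ consist of the right-continuous nondecreasing functions from $[0,1]$ to $[0,1]$. Least squares has rate $n^{-1/3}$ for all fixed designs \citep{vdg}. But the uncountably many unit step functions are at a fixed positive $H_\infty$-distance from each other, so no prior is everywhere consistent.

Second, let the mean be $\langle\theta,x\rangle$, with $\theta$ and $x$ in the unit ball of $\ell_2$. The mean squared error of least squares at the design points is at most $4\|n^{-1}\sum_i(Y_i-\langle\ts,X_i\rangle)X_i\|$. Its expectation is at most $4n^{-1/2}$ for every well-specified process. The ball is separable but not totally bounded. So some priors on it are everywhere consistent, and none is uniformly consistent.

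Third, let the mean be $\theta^\top x$, with $x\in[-1,1]^p$, $p\ge2$, and $\theta$ in the unit ball of $\ell_1^p$. Under $\Pi$, draw $k\ge1$ with probability $2^{-k}$ and average $k$ independent, uniformly chosen vertices of the ball. Following Maurey \citep{pisier}, let $\rho$ be the law of the average of $k$ iid vertices with mean $\theta$. Then $\int h_x(\theta,\cdot)\,d\rho\le1/(8k)$ for every $x$, and $K(\rho,\Pi)\le k\log(4p)$. By \eqref{eq:var},
\[
\tau_n\le\min_{k\ge1}\{n/(8k)+k\log(4p)\}\le C(n\log p)^{1/2}\qquad\text{for }n\ge\log p .
\]
By \eqref{eq:tail}, the posterior has rate $(n^{-1}\log p)^{1/4}$ under every well-specified process. This includes autoregressions with $X_i=(\tanh Y_{i-1},\ldots,\tanh Y_{i-p})$. On the other hand, $H_\infty$ is equivalent to the $\ell_1$ distance, so the max-Hellinger entropy at a small fixed radius is at least $p$. An entropy condition in $H_\infty$ thus needs $n\gtrsim p$, where $n\gg\log p$ suffices. Taking $n$ to be a large multiple of $\log p$ also shows that the exponential dependence on $\tau_n$ in part~(a) is necessary.

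\subsection{A preliminary result}

The following lemma produces a finite covering in $H_\infty$ from conditions on averaged distances. Its combination of a minimax argument with sampling is adapted from the compression scheme of \citet{my}.

\begin{lem}
\label{lem:cover}
Let $\Theta',\Theta''\subseteq\Theta$, with $\Theta''$ measurable. Let $A\ge1$ and $\eta>0$, and let $n,J$ be positive integers with $n\eta^2\ge\max(1,\log J)$. Suppose that
\begin{itemize}
\item[(i)] $\Pi(\Theta''\cap\{H_Q(\theta,\cdot)\le\eta\})\ge1/A$ for all $\theta\in\Theta'$ and all finitely supported $Q$;
\item[(ii)] for each design of size $n$, the set $\Theta''$ can be split into at most $J$ sets of $H_n$-diameter at most $\eta$.
\end{itemize}
Then $\log N(84\eta,\Theta',H_\infty)\le5AnJ$.
\end{lem}

\begin{proof}
Let $\theta_1,\ldots,\theta_N\in\Theta'$ have pairwise $H_\infty$-distances greater than $84\eta$. It suffices to show that $\log N\le5AnJ$. Choose a finite set $\XX_0$ that contains, for each $j\ne k$, a point $x$ with $H_x(\theta_j,\theta_k)>84\eta$. Let $\Phi$ be the finite class of functions $H_x(\theta_j,\cdot)$, with $x\in\XX_0$ and $j\le N$.

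\emph{Step 1.} For each $j$ there is a probability measure $\rho_j\le A\Pi$, carried by $\Theta''$, such that
\begin{equation}
\label{eq:rho}
\int H_x(\theta_j,\cdot)\,d\rho_j<2\eta\qquad\text{for all }x\in\XX_0 .
\end{equation}
Indeed, as $\rho$ ranges over such measures, the vectors $(\int H_x(\theta_j,\cdot)\,d\rho)_{x\in\XX_0}$ form a convex set. If this set missed $(-\infty,2\eta)^{\XX_0}$, a separating hyperplane would give a probability $Q$ on $\XX_0$ with $\iint H_x(\theta_j,\cdot)\,Q(dx)\,d\rho\ge2\eta$ for all such $\rho$. But this integral is at most $\eta$ when $\rho$ is $\Pi$ conditioned on the set in (i).

\emph{Step 2.} Put $m=nJ$. We claim that, for any $t_1,\ldots,t_m\in\Theta''$ and independent uniform signs $\sigma_k$,
\begin{equation}
\label{eq:rad}
\E\max_{\phi\in\Phi}\Bigl|\frac1m\sum_{k=1}^m\sigma_k\phi(t_k)\Bigr|\le5\eta .
\end{equation}
Take $n$ independent sign vectors $(\sigma_{ik})_{k\le m}$. Let $\phi_i$ attain the maximum for the $i$th vector, and let $x_i$ be the point of $\XX_0$ that defines $\phi_i$. Apply (ii) to the design $(x_1,\ldots,x_n)$. It splits $\{1,\ldots,m\}$ into at most $J$ cells, and for $k,l$ in the same cell,
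\[
\frac1n\sum_{i=1}^n|\phi_i(t_k)-\phi_i(t_l)|\le H_n(t_k,t_l)\le\eta .
\]
Replace each $t_k$ by a representative of its cell. Since $0\le\phi_i\le2^{1/2}$,
\[
\frac1{nm}\sum_{i=1}^n\Bigl|\sum_{k=1}^m\sigma_{ik}\phi_i(t_k)\Bigr|\le\eta+\frac{2^{1/2}}{nm}\max_{\mathcal P}S_{\mathcal P},
\qquad S_{\mathcal P}=\sum_{i=1}^n\sum_{E\in\mathcal P}\Bigl|\sum_{k\in E}\sigma_{ik}\Bigr|.
\]
The maximum is over the at most $J^m$ partitions $\mathcal P$ with at most $J$ cells. For a fixed partition, $\E S_{\mathcal P}\le n(mJ)^{1/2}$ by the Cauchy--Schwarz inequality. Changing one sign changes $S_{\mathcal P}$ by at most $2$, so $S_{\mathcal P}-\E S_{\mathcal P}$ is sub-Gaussian with variance factor $nm$. Hence
\[
\E\max_{\mathcal P}S_{\mathcal P}\le n(mJ)^{1/2}+(2nm^2\log J)^{1/2}.
\]
The left-hand side of \eqref{eq:rad} is therefore at most $\eta+(2/n)^{1/2}+2(n^{-1}\log J)^{1/2}\le5\eta$.

\emph{Step 3.} Draw one iid sequence $\vartheta_1,\vartheta_2,\ldots$ from $\Pi$. For each $j$, accept each term independently with probability $A^{-1}d\rho_j/d\Pi$ evaluated at that term. Let $E_j$ be the set of the first $m$ accepted indices. The accepted terms are iid from $\rho_j$. By symmetrization, \eqref{eq:rad} and Markov's inequality, with probability at least $3/4$,
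\begin{equation}
\label{eq:approx}
\max_{\phi\in\Phi}\Bigl|\frac1m\sum_{l\in E_j}\phi(\vartheta_l)-\int\phi\,d\rho_j\Bigr|\le40\eta .
\end{equation}
The $m$th acceptance occurs at mean time $Am$. So, with $L=\lceil4Am\rceil$, we have $E_j\subseteq\{1,\ldots,L\}$ with probability at least $3/4$. Consequently there is an outcome in which at least $N/2$ indices $j$ have both properties.

Two such indices $j\ne k$ cannot have $E_j=E_k$. Otherwise, \eqref{eq:approx} with $\phi=H_x(\theta_j,\cdot)$ and \eqref{eq:rho} would give, for every $x\in\XX_0$,
\[
H_x(\theta_j,\theta_k)\le\int\phi\,d\rho_k+2\eta\le\int\phi\,d\rho_j+82\eta\le84\eta .
\]
Thus $N\le2^{L+1}$, and $(L+1)\log2\le5AnJ$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:max}}

For $\gamma>0$ let $\Theta_n=\{\theta:\Tbar_n(\theta)+1\le n\gamma^2\}$. Its complement is the projection of a Borel set, so $\Theta_n$ is universally measurable. By Lemma~\ref{lem:ball},
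\begin{equation}
\label{eq:mass}
\Pi\{H_Q(\theta,\cdot)\le2\gamma\}\ge e^{-n\gamma^2}\qquad\text{for all $\theta\in\Theta_n$ and all $Q$.}
\end{equation}
For any design of size $n$, points of $\Theta_n$ at mutual $H_n$-distance greater than $4\gamma$ have disjoint balls of radius $2\gamma$. There are thus at most $e^{n\gamma^2}$ such points. So $\Theta_n$ and its subsets satisfy condition (ii) of Lemma~\ref{lem:cover} with $\eta=8\gamma$ and $J=\lfloor e^{n\gamma^2}\rfloor$.

For (a), take $\gamma^2=(\tau_n+1)/n$, so that $\Theta_n=\Theta$. Apply Lemma~\ref{lem:cover} with $\Theta'=\Theta''=\Theta$ and $A=e^{n\gamma^2}$.

If $\Pi$ is uniformly consistent, then statement (b) of Theorem~\ref{thm:main} holds for some nonincreasing $\eps_n\to0$ with $n\eps_n^2\ge1$. Then $\tau_n=o(n)$, and (a) shows that $\Theta$ is totally bounded.

Next let $\Pi$ be everywhere consistent. Fix $\ts$. We claim that $\sup_{x\in\XX^m}g(x)=o(m)$. If not, there are $a>0$ and designs $x^{(k)}$, of sizes $m_k\to\infty$, with $g(x^{(k)})\ge am_k$. Passing to a subsequence, assume $m_1+\cdots+m_{k-1}=o(m_k)$, and concatenate the designs into one sequence $x_1,x_2,\ldots$. The function $g$ does not depend on the order of the points, and adding a point changes it by at most $\lambda$. Hence $\limsup n^{-1}g(x_1,\ldots,x_n)\ge a$. But consistency along this sequence and Lemma~\ref{lem:nec}(i) bound this upper limit by $\lambda\eps^2/2$ for every $\eps>0$. This proves the claim, and Lemma~\ref{lem:nec}(ii) gives $\Tbar_n(\ts)=o(n)$.

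So, for fixed $\gamma$, each parameter belongs to $\Theta_n$ for all large $n$, and $\Pi(\Theta_n)\to1$. Given $k$, choose $n\ge\gamma^{-2}$ with $\Pi(\Theta_n^c)\le e^{-k\gamma^2}/2$. Let $\Theta''$ be a Borel subset of $\Theta_n$ with the same prior mass. By \eqref{eq:mass}, Lemma~\ref{lem:cover} applies with $\Theta'=\Theta_k$ and $A=2e^{k\gamma^2}$. Thus finitely many $H_\infty$-balls of radius $672\gamma$ cover $\Theta_k$, and countably many cover $\Theta=\bigcup_k\Theta_k$. As $\gamma$ is arbitrary, $\Theta$ is separable.

For the converses we use the square-root device of \citet{walker}. Let $(\theta_j)_{j\ge1}$ be $H_\infty$-dense, and put $\Pi=3\sum_j4^{-j}\delta_{\theta_j}$ and $\Lambda=\sum_j2^{-j}\delta_{\theta_j}$, where $\delta_\theta$ is a point mass. Then
\[
\int R_ne^{2D_n^\star}\,d\Pi=3\sum_j\bigl\{2^{-j}R_n(\theta_j)^{1/2}e^{D_n^\star(\theta_j)}\bigr\}^2\le3U_n^2 .
\]
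Together with \eqref{eq:den}, this shows that every process well-specified at $\ts$ satisfies
\[
\Pi_n\{H_n(\ts,\cdot)>\eps\}\le3U_n^2V_n^{1/\delta}\exp\{B\Tbar_n(\ts)/\delta-n\eps^2\}.
\]
Here $\E U_n\le1$, $\E V_n\le1$, and $\Tbar_n(\ts)\le\inf_j\{nH_\infty(\ts,\theta_j)^2/2+j\log4\}=o(n)$. If $\Theta$ is totally bounded, the last bound is $o(n)$ uniformly in $\ts$. This proves both converses and the final assertion. \qed

\section{Counterexamples}
\label{S:counter}

\subsection{General estimators and non-uniform rates}

Let $\XX$ be the rational numbers in $(0,1)$, let $\YY=\{0,1\}$, and let $\Theta=\{\circ\}\cup[0,1]$. Define
\begin{equation}
\label{eq:cp}
f_\circ(1\mid x)=\tfrac12,\qquad f_t(1\mid x)=\tfrac14+\tfrac12\,1\{x\ge t\},\quad t\in[0,1].
\end{equation}
Condition~R holds, and $H_n(\circ,t)$ equals a constant $c_0>0$ for every $t$ and every design. Following \citet{horstein}, the \emph{median design} takes $X_i$ to be the posterior median of $t$, given the first $i-1$ observations, under the uniform prior on $[0,1]$. This median is rational, since the posterior density is a positive step function with rational values and breakpoints.

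\begin{prop}
\label{prop:est}
In the model \eqref{eq:cp}, the following hold.
\begin{itemize}
\item[(a)] Maximum likelihood has rate $(n^{-1}\log n)^{1/2}$ in $H_n$, uniformly over $\Theta$ and over fixed designs. Under the median design no estimator is uniformly consistent in $H_n$.
\item[(b)] Let $\Pi$ give mass $1/2$ to $\circ$ and spread the rest uniformly on $[0,1]$. At $\ts=\circ$ the posterior has rate $(n^{-1}\log n)^{1/2}$, uniformly over fixed designs, but it is inconsistent under the median design.
\end{itemize}
\end{prop}

\begin{proof}
For a fixed design the model contains at most $n+2$ distinct laws. Since $\prob\{R_n(\theta)\ge1\}\le e^{-D_n(\ts,\theta)}$, a union bound gives the rate in (a). The rate in (b) follows from Lemma~\ref{lem:post}, with $\Lambda$ uniform on representatives of these laws and $T_n^\star\le\log2$.

Under the median design, the predictive probability of $Y_i=1$ under the uniform prior on $[0,1]$ is always $1/2$. With likelihood ratios taken relative to $\circ$, this means that
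\begin{equation}
\label{eq:one}
\int_0^1R_n(t)\,dt=1\qquad\text{for all $n$ and all outcomes.}
\end{equation}
Hence $\Pi_n(\{\circ\})=1/2$, which completes (b). Also, the law of the data under $\circ$ is the uniform mixture of its laws under $t\in[0,1]$. No estimator can be within distance less than $c_0/2$ of both $\circ$ and some $t$. So its error is at least $c_0/2$, with probability at least $1/2$, under some parameter.
\end{proof}

\subsection{The divergence condition}

Without Condition~R, a single prior can imitate one that depends on the design.

\begin{prop}
\label{prop:noR}
There are a model with three possible responses and a prior for which statement (b) of Theorem~\ref{thm:main} holds with $\eps_n=O\{(n^{-1}\log n)^{1/2}\}$, but the posterior is inconsistent in $H_n$ for a well-specified process.
\end{prop}

\begin{proof}
Keep $\XX$ as above. The parameter is $(S,\theta)$, where $S$ is a finite subset of $\XX$ or $\XX$ itself, and $\theta\in\{\circ\}\cup[0,1]$. The response follows \eqref{eq:cp} if $x\in S$, and equals $2$ if $x\notin S$. Under the prior, $S$ contains the $j$th element of $\XX$ with probability $2^{-j-1}$, independently for $j\ge1$, so $S$ is almost surely finite. Given $S$, let $\theta$ be uniform on representatives of the $|S|+2$ distinct restrictions of \eqref{eq:cp} to $S$.

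The data reveal the set $S_0$ of design points that lie in $S$. Given this information, $S=S_0$ has prior probability at least $1/2$. So the conditional prior of $\theta$ gives mass at least $1/\{2(|S_0|+2)\}$ to each restriction to $S_0$, and mass at most $1/(|S_0|+2)$ to $\circ$. The posterior of $\theta$ results from updating this conditional prior by the binary responses, and only their design points contribute to the loss. For a fixed design, the thickness exponent of the conditional prior is at most $\log(2n+4)$ everywhere. Lemma~\ref{lem:post}, applied to \eqref{eq:cp}, gives the stated rate.

Now take the true parameter $(\XX,\circ)$ and the median design. By \eqref{eq:one}, some $t$ has $R_n(t)\ge1$. The posterior odds against $\theta=\circ$ are therefore at least $1/2$. Thus mass at least $1/3$ remains at distance $c_0$ from the truth.
\end{proof}

\subsection{The Ces\`aro mean}

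The last example uses the feedback design by which \citet{lw} show that least squares can be inconsistent.

\begin{prop}
\label{prop:log}
There are a model satisfying Condition~R and a prior for which statement (b) of Theorem~\ref{thm:main} holds with $\eps_n=Cn^{-1/2}$, but some well-specified process has
\[
\liminf_{n\to\infty}\E\,\Pi_n\{H_n(\ts,\cdot)^2>cn^{-1}\log n\}\ge3/4 .
\]
\end{prop}

\begin{proof}
Let $f_\theta(\cdot\mid x)$ be the $\nm(\alpha+\beta x,1)$ density, for $x\in[-b,b]$. Give $\theta=(\alpha,\beta)$ the uniform prior on $\Theta=[-b-1,b+1]\times[-2,2]$. The constant $b$ is chosen below. With $\|v\|^2=\sum_{i\le n}(v_1+v_2X_i)^2$, we have $nH_n(\theta,\theta')^2\asymp\|\theta-\theta'\|^2$.

Consider a fixed design, and write $v=\theta-\ts$. Let $\xi$ be the length of the projection of the error vector onto the span of the two regressors. Then $\E\xi^2\le2$ and $|\log R_n(\theta)+\|v\|^2/2|\le\xi\|v\|$, so
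\[
-\xi^2/2-\|v\|^2\le\log R_n(\theta)\le\xi^2-\|v\|^2/4 .
\]
Shrinking the convex set $\Theta$ toward $\ts$ shows that $\Pi(\|v\|\le j)\le j^2\,\Pi(\|v\|\le1)$ for $j\ge1$. Hence, for a positive integer $M$,
\[
\Pi_n(\|v\|>M)\le e^{1+3\xi^2/2}\sum_{j\ge M}(j+1)^2e^{-j^2/4}.
\]
Since $\prob(\xi^2>8)\le1/4$, a large constant $M$ gives the fixed-design claim.

Now let $\ts=0$, so that the $Y_i$ are iid standard normal. With bars denoting sample means, define $X_1=0$ and $X_{i+1}=\bar X_i+\bar Y_i$. Then $\bar X_{i+1}-\bar X_i=\bar Y_i/(i+1)$ has summable expected absolute value. So $X_i$ and $\bar X_i$ converge almost surely to a common finite limit $X_\infty$. Choose $b$ such that the event $E=\{\sup_i|X_i|\le b\}$ has probability at least $3/4$. Use this design until it would first leave $[-b,b]$, and use $0$ from then on. For the unmodified sequence, the centered sums of squares and products are
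\[
S_{xx}=\sum_{i<n}\frac i{i+1}\bar Y_i^2,\qquad S_{xy}=-S_{xx}+\sum_{i<n}\frac i{i+1}\bar Y_iY_{i+1}.
\]
The mean of $S_{xx}$ is asymptotic to $\log n$, and its variance is at most $2\sum_{i,j<n}\max(i,j)^{-2}=O(\log n)$. The last sum in $S_{xy}$ has mean zero and variance $O(\log n)$. Therefore $S_{xx}/\log n\to1$ and $S_{xy}/S_{xx}\to-1$ in probability.

Under a flat prior on the plane, the posterior laws of $\beta$ and $\alpha+\beta\bar X_n$ are $\nm(S_{xy}/S_{xx},1/S_{xx})$ and $\nm(\bar Y_n,1/n)$. This posterior concentrates at $(X_\infty,-1)$. On $E$ that point is interior to $\Theta$, so $\Pi_n$ concentrates there too. The claim follows from $\|\theta\|^2\ge\beta^2S_{xx}$.
\end{proof}

\section{Discussion}
\label{S:discuss}

The posterior is the same function of the data whether the design was fixed in advance or chosen sequentially. By itself this says nothing about its sampling behavior, as Proposition~\ref{prop:est} shows. Under Condition~R, however, a prior that works at every parameter and for every fixed design must be thick everywhere, and such a prior can take the place of a covering of the model. This is why uniform posterior rates survive dependence when the rates of other procedures need not.

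The results also identify the best uniform rate available to such priors. Let $\tau_n^\circ$ be the infimum of $\tau_n$ over all priors on $\Theta$. By Theorem~\ref{thm:main}, any uniform fixed-design rate satisfies $n\ebar_n^{\,2}\ge c\tau_n^\circ$. Conversely, mixing near-minimizers with weights $1/\{n(n+1)\}$ gives one prior with $\tau_n\le\tau_n^\circ+1+\log\{n(n+1)\}$, to which \eqref{eq:tail} applies. So, apart from the logarithm and the Ces\`aro mean, the optimal squared rate is $\tau_n^\circ/n$.

Two limitations remain.
\begin{itemize}
\item The loss is averaged over the observed states. Without some recurrence assumption the data may say nothing about other states, so a rate in a fixed metric such as $H_Q$ requires a separate comparison with $H_n$.
\item Theorem~\ref{thm:max} concerns priors on the model that are chosen independently of the design. It does not restrict priors built from the design, nor estimators of other kinds. The $\ell_2$ example shows that the minimax rate over all estimators can be better than that of any posterior considered here, and we have not characterized that rate.
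\end{itemize}

\end{document}
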